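\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\OO}{\mathcal{O}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\argmin}{argmin}
\setlist[enumerate]{label=\textup{(\alph*)}}

\title{Sharp thresholds for constant inertia in Bregman methods\\ for monotone and bilevel variational inequality problems}
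\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much inertia a Bregman method for monotone problems can tolerate, and in which coordinates the inertial step has to be taken. For the cyclic Bregman proximal method, we determine the exact threshold of dual-space inertia for every cofinite Legendre kernel. It equals the Alvarez--Attouch constant $1/3$ only for quadratic kernels. It is positive if and only if the Bregman distance is symmetric up to a constant factor, and its infimum over kernels with condition number $\kappa$ is $1/(2+\sqrt\kappa)$. For kernels with full domain, linear extrapolation in any other coordinates fails for every inertial parameter in $(0,1)$. For the Bregman inertial regularized extragradient method of Chen, Hori and Fukuda, we then prove feasibility and optimality bounds with constant inertia and no summability assumption. They hold below $1/(2+\sqrt\kappa)$, and below $1/3$ for the Kullback--Leibler divergence, and both constants are sharp. With primal inertia, the entropic method already fails on rock--paper--scissors.
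\end{abstract}

\section{Introduction}

Let $X\subset\R^n$ be compact and convex, and let $F$ and $H$ be monotone Lipschitz operators on $X$. The bilevel variational inequality problem asks for a point
\begin{equation}\label{eq:prob}
x\in Q\quad\text{with}\quad \inner{H(x)}{z-x}\ge0\quad\text{for all } z\in Q,
\end{equation}
where
\[
Q\coloneqq\{x\in X\mid \inner{F(x)}{y-x}\ge0\ \text{ for all } y\in X\}.
\]
In game theory, $Q$ is a set of equilibria and $H$ expresses a preference among them.

A standard approach applies the extragradient method \cite{Kor}, or its Bregman version \cite{Nem}, to $F+\eta_kH$ with a small $\eta_k>0$; see Samadi and Yousefian \cite{SY}. Inertial variants start each step from an extrapolated point $w_k$. In the Euclidean method of \cite{ACF}, this point is given by the \emph{primal rule}
\begin{equation}\label{eq:primal}
w_k=x_k+\alpha(x_k-x_{k-1}).
\end{equation}
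For the Bregman geometry of a kernel $\omega$, Chen, Hori and Fukuda \cite{CHF} advocate the \emph{dual rule}
\begin{equation}\label{eq:dual}
\nabla\omega(w_k)=\nabla\omega(x_k)+\alpha\big(\nabla\omega(x_k)-\nabla\omega(x_{k-1})\big),
\end{equation}
because it fits the three-point identity. They allow $\alpha=\alpha_k$ to vary, and they bound the feasibility and optimality gaps under the assumption
\begin{equation}\label{eq:summ}
\sum_{k\ge0}\frac{\alpha_k(1+\alpha_k)}{\eta_k}\,\norm{\nabla\omega(x_k)-\nabla\omega(x_{k-1})}^2<\infty .
\end{equation}
Their bounds also contain the Bregman diameter of $X$. For the Kullback--Leibler (KL) divergence on a simplex, which is their main example, this diameter is infinite. Moreover, \eqref{eq:summ} fails there for constant $\alpha>0$ as soon as one coordinate of $x_k$ decays geometrically.

In Hilbert spaces, Alvarez and Attouch \cite{AA} showed that the inertial proximal method needs no summability assumption if $\alpha<1/3$. This raises two questions. What replaces $1/3$ in a Bregman geometry? And is the dual rule only convenient for the analysis, or is it necessary? We answer both. Table~\ref{tab} summarizes the answer for the extragradient method.

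\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Class of kernels & Dual rule & Primal rule\\
\midrule
quadratic & $1/3$ & $1/3$\\
condition number at most $\kappa$, where $\kappa>1$ & $1/(2+\sqrt\kappa)$ & $0$\\
entropy on products of simplices & $1/3$ & $0$\\
all strongly convex Legendre kernels & $0$ & $0$\\
\bottomrule
\end{tabular}
\caption{Below the listed value of $\alpha$, the gap bounds hold on the whole class for small stepsizes. Above it, the gap can fail to tend to zero with arbitrarily small stepsizes.}
\label{tab}
\end{table}

\noindent\textbf{Main contributions.}
\begin{itemize}
\item \textbf{The exact threshold of every kernel.} For the cyclic Bregman proximal method, the threshold of the dual rule is $1/(1+c_\omega)$, where $c_\omega$ measures the failure of the triangle inequality along paths (Theorem~\ref{thm:exact}). We determine when it is positive, when it equals $1/3$, and its worst value for a given condition number (Theorem~\ref{thm:size}).
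\item \textbf{Necessity of the dual space.} If $\omega$ has full domain, linear extrapolation in any continuous coordinate system either coincides with \eqref{eq:dual} or admits nonconvergent orbits for every $\alpha\in(0,1)$ (Theorem~\ref{thm:exact}).
\item \textbf{Bilevel complexity with constant inertia.} Below the thresholds in Table~\ref{tab}, we bound both gaps without \eqref{eq:summ} and without the Bregman diameter (Theorem~\ref{thm:eg}). Above them, we give counterexamples with one monotone Lipschitz operator, a compact feasible set and zero initial velocity (Theorems~\ref{thm:sharp} and~\ref{thm:rps}).
\end{itemize}

Our energy estimate extends the Hilbert space estimates of \cite{AA,AC}. For minimization, Bregman methods with primal inertia have been analyzed with $\alpha_k$ chosen by backtracking \cite{MOPS}. The symmetry coefficient was introduced in \cite{BBT} to describe stepsizes, and its qualitative link with a quasi-triangle inequality is known in Monge--Amp\`ere theory \cite{FM}. Cycles on roots of unity and cyclic symmetrization were used in \cite{GTD} for the Euclidean heavy-ball method. Averages weighted by $\eta_k$ appear, for example, in \cite{BCCH}, which treats momentum for hierarchical problems in Hilbert spaces.

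\medskip
\noindent\textbf{Organization of the paper.} Section~\ref{sec:pre} fixes the notation and proves the inequalities for Bregman distances that we need. Section~\ref{sec:alg} states the two algorithms. Section~\ref{sec:conv} contains the thresholds and the complexity bounds. Section~\ref{sec:ex} gives the counterexamples for the extragradient method, and Section~\ref{sec:end} concludes.

\section{General notation and preliminaries}\label{sec:pre}

\begin{assumption}\label{ass:omega}
Throughout, $\omega\colon\R^n\to\R\cup\{+\infty\}$ is a Legendre function with $\dom\omega^*=\R^n$.
\end{assumption}

This covers the strongly convex Legendre kernels of \cite{CHF}. Let $U\coloneqq\operatorname{int}\dom\omega$. Then $\nabla\omega\colon U\to\R^n$ is a homeomorphism with inverse $\nabla\omega^*$ \cite[Theorem~26.5]{Roc}. For $x,y\in U$ and $z\in\dom\omega$, put
\[
D(z,y)\coloneqq\omega(z)-\omega(y)-\inner{\nabla\omega(y)}{z-y},\qquad
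J(x,y,z)\coloneqq\inner{\nabla\omega(y)-\nabla\omega(x)}{z-y}.
\]
We write $D_f$ for the Bregman distance of another function $f$. The three-point identity \cite{CT} reads
\begin{equation}\label{eq:3pt}
D(z,x)=D(z,y)+D(y,x)+J(x,y,z).
\end{equation}
For $x\in U$, the sets $\{y\in U\mid D(x,y)\le r\}$ are compact, because $\omega^*-\inner{x}{\cdot}$ is coercive.

The \emph{dual gap function} is $\Gap(y,F,X)\coloneqq\sup_{x\in X}\inner{F(x)}{y-x}$, and $\Gap(y,H,Q)$ is defined likewise. The former is continuous and nonnegative on $X$, where it vanishes exactly on $Q$.

\begin{definition}
The \emph{triangle constant} and the \emph{symmetry coefficient} of $\omega$ are
\[
c_\omega\coloneqq\sup\frac{\sum_{k=1}^{m-1}J(x_{k-1},x_k,x_{k+1})}{\sum_{k=1}^{m}D(x_k,x_{k-1})},
\qquad
s_\omega\coloneqq\inf_{x\ne y\text{ in }U}\frac{D(x,y)}{D(y,x)},
\]
where the supremum is over all nonconstant finite sequences $x_0,\dots,x_m$ in $U$.
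\end{definition}

We call $\omega$ \emph{$\kappa$-conditioned} if, for some $\mu>0$ and the Euclidean norm, it is $\mu$-strongly convex and has a $\kappa\mu$-Lipschitz gradient on $\R^n$. In the \emph{entropic setting}, $X$ is a product of unit simplices $\Delta_{n_1}\times\dots\times\Delta_{n_N}$ and $\omega(x)=\sum_ix_i\ln x_i$. There, $\osc(v)$ denotes the largest difference between two coordinates of $v$ in the same block.

Our analysis rests on two bounds for $J$. In the first, $P$ is a function with $0\le P\le cD$:
\begin{align}
J(x,y,z)&\le P(y,x)-P(z,y)+c\,D(z,y),\label{eq:T}\\
\beta J(x,y,z)&\le K\beta^2D(y,x)+D(z,y)\qquad\text{for all }\beta\in(0,1].\label{eq:R}
\end{align}

\begin{lemma}\label{lem:geom}
The following statements hold.
\begin{enumerate}
\item A function $P$ satisfying \eqref{eq:T} on $U$ exists if and only if $c\ge c_\omega$.
\item If $s_\omega>0$, then $c_\omega\le10/s_\omega$.
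\item If $\omega$ is $\kappa$-conditioned, then \eqref{eq:T} and \eqref{eq:R} hold on $\R^n$ with $c=1+\sqrt\kappa$ and $K=\kappa$.
\item In the entropic setting, let $x,y\in X\cap U$ satisfy $\osc(\ln y-\ln x)\le\delta$. Then \eqref{eq:T} and \eqref{eq:R} hold for all $z\in X$, with $K=e^{2\delta}$, $c=1+K$ and $P=KD$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Summing \eqref{eq:T} along a sequence and using $0\le P\le cD$ gives $c_\omega\le c$. Conversely, let $c\ge c_\omega$ and define
\[
P(y,x)\coloneqq\sup\sum_{k=1}^{m-1}\big[J(x_{k-1},x_k,x_{k+1})-cD(x_{k+1},x_k)\big],
\]
over all $m\ge1$ and all sequences in $U$ with $x_0=x$ and $x_1=y$. The choice $m=1$ gives $P\ge0$, and the definition of $c_\omega$ gives $P\le cD$. Restricting the supremum to $x_2=z$ gives \eqref{eq:T}.

(b) Let $v\coloneqq\nabla\omega(y)-\nabla\omega(x)$ and $\varphi(t)\coloneqq D_{\omega^*}(\nabla\omega(y)+tv,\nabla\omega(y))$. Then $\varphi$ is convex and nonnegative, $\varphi(0)=0$, and $\varphi(-1)=D(y,x)$. The Fenchel--Young inequality gives
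\begin{equation}\label{eq:FY}
tJ(x,y,z)\le\varphi(t)+D(z,y).
\end{equation}
The Bregman distances of $\varphi$ are Bregman distances of $\omega$ with the arguments exchanged. Hence $s_\omega D_\varphi(t,t')\le D_\varphi(t',t)$ for all $t,t'$. Take $\beta\coloneqq s_\omega/4\le1/4$. By convexity, $\varphi'(\beta)\ge\varphi(\beta)/\beta$ and $-\varphi'(-\frac12)\le2\varphi(-1)$. Therefore
\[
D_\varphi(-\tfrac12,\beta)\ge\frac{\varphi(\beta)}{2\beta},\qquad
D_\varphi(\beta,-\tfrac12)\le\varphi(\beta)+(1+2\beta)\varphi(-1).
\]
It follows that $\varphi(\beta)\le\frac32\varphi(-1)$. By \eqref{eq:FY}, $s_\omega J(x,y,z)\le6D(y,x)+4D(z,y)$, and summation proves the claim.

(c) By scaling, assume $\mu=1$. Put $\varrho\coloneqq\sqrt\kappa$, $h\coloneqq y-x$ and $v\coloneqq\nabla\omega(y)-\nabla\omega(x)$. A convex function $f$ with an $L$-Lipschitz gradient satisfies $2LD_f(y,x)\ge\norm{\nabla f(y)-\nabla f(x)}^2$ \cite[Theorem~2.1.5]{Nes}. For $f=\omega-\frac12\norm{\cdot}^2$ and $L=\kappa-1$, this yields
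\[
2(\kappa-1)D(y,x)\ge\norm v^2+\kappa\norm h^2-2\inner vh\ge(1-1/\varrho)\big(\norm v^2+\kappa\norm h^2\big).
\]
Consequently,
\begin{equation}\label{eq:split}
\frac{\norm v^2}{2\varrho}+\frac\varrho2\norm h^2\le(1+\varrho)D(y,x),
\end{equation}
and this is trivially true if $\kappa=1$. Let $P(y,x)\coloneqq\norm v^2/(2\varrho)$. Young's inequality gives $J(x,y,z)\le P(y,x)+\frac\varrho2\norm{z-y}^2$, and \eqref{eq:split} for the pair $(y,z)$ gives \eqref{eq:T}. Inequality \eqref{eq:R} follows from $\beta J(x,y,z)\le\frac{\beta^2}2\norm v^2+\frac12\norm{z-y}^2$ and $\norm v^2\le2\kappa D(y,x)$.

(d) Let $v\coloneqq\ln y-\ln x$ and $\varphi(t)\coloneqq\sum_{\nu=1}^N\ln\sum_iy^\nu_ie^{tv^\nu_i}-t\inner vy$. Again $\varphi(0)=\varphi'(0)=0$ and $\varphi(-1)=D(y,x)$. For $z\in X$, \eqref{eq:FY} is the Gibbs variational inequality. In each block, $\varphi''$ and $\varphi'''$ are the variance and the third central moment of a random variable whose range has length at most $\delta$. Thus $|\varphi'''|\le\delta\varphi''$, as in \cite{Bach}. Integration gives $\varphi(\beta)\le\frac12e^\delta\beta^2\varphi''(0)$ for $\beta\in(0,1]$, and $\varphi(-1)\ge\frac12e^{-\delta}\varphi''(0)$. This proves \eqref{eq:R}, and \eqref{eq:T} is its case $\beta=1$.
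\end{proof}

\section{The inertial algorithms}\label{sec:alg}

From now on, $\alpha\in(0,1)$ is constant. We begin with the Bregman version of the Alvarez--Attouch method. It contains the proximal point method ($q=1$) and the method of cyclic Bregman projections (normal cone operators).

\begin{algorithm}[ht]
\caption{Inertial cyclic Bregman proximal method}\label{alg:pp}
\begin{algorithmic}[1]
\Require Maximal monotone operators $A_0,\dots,A_{q-1}$, points $x_{-1},x_0\in U$, and stepsizes with $\inf_k\lambda_k>0$.
\For{$k=0,1,\dots$}
\State Compute $w_k$ from $x_k$ and $x_{k-1}$ by the chosen extrapolation rule.
\State Find $x_{k+1}\in U$ with $\nabla\omega(w_k)-\nabla\omega(x_{k+1})\in\lambda_kA_{k\bmod q}(x_{k+1})$.
\EndFor
\end{algorithmic}
\end{algorithm}

Like the constant $1/3$, a threshold should not depend on the dimension. We therefore also consider the kernels $\omega^{(p)}(x^1,\dots,x^p)\coloneqq\sum_j\omega(x^j)$, with extrapolation applied to each block. For a kernel $\sum_if(x_i)$, this is the same kernel in a higher dimension. Summing over blocks shows that $c_{\omega^{(p)}}=c_\omega$.

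\begin{definition}
An extrapolation rule is \emph{safe} for $\omega$ if the following holds for every $p\ge1$. Whenever $A_0,\dots,A_{q-1}$ have a common zero in $U^p$, every sequence generated by Algorithm~\ref{alg:pp} with the kernel $\omega^{(p)}$ converges to a common zero.
\end{definition}

The second algorithm is the method of \cite{CHF} for \eqref{eq:prob}, with constant $\alpha$ and $\lambda$, and with its auxiliary set taken to be $X$. We write $G_k\coloneqq F+\eta_kH$ and
\[
\prox_\xi(w)\coloneqq\argmin_{x\in X}\{\inner\xi x+D(x,w)\}.
\]
If $X\cap U\ne\emptyset$ and $w\in U$, this point exists and lies in $X\cap U$ for the kernels considered below.

\begin{algorithm}[ht]
\caption{IneIREG-Bregman \cite{CHF} with constant inertia}\label{alg:eg}
\begin{algorithmic}[1]
\Require $x_{-1}=x_0\in X\cap U$, a stepsize $\lambda>0$, and a nonincreasing sequence $\eta_k>0$.
\For{$k=0,1,\dots$}
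\State Compute $w_k$ by the dual rule \eqref{eq:dual}, and set $w_k'\coloneqq\prox_0(w_k)$.
\State Set $y_k\coloneqq\prox_{\lambda G_k(w_k')}(w_k)$ and $x_{k+1}\coloneqq\prox_{\lambda G_k(y_k)}(w_k)$.
\EndFor
\end{algorithmic}
\end{algorithm}

Its output is the mean $\bar y_k\coloneqq\sum_{j<k}\eta_jy_j/\sum_{j<k}\eta_j$, which is the ordinary mean when $\eta_k$ is constant.

\section{Convergence analysis}\label{sec:conv}

We first prove an energy estimate that serves both algorithms. We apply it to Algorithm~\ref{alg:pp} in Section~\ref{sec:thr} and to Algorithm~\ref{alg:eg} in Section~\ref{sec:rates}. We use the notation
\[
v_k\coloneqq\nabla\omega(x_k)-\nabla\omega(x_{k-1}),\qquad d_k\coloneqq D(x_k,x_{k-1}),\qquad J_k(x)\coloneqq\inner{v_k}{x-x_k}.
\]

\subsection{A general energy estimate}

\begin{lemma}\label{lem:energy}
Let $Y\subseteq\dom\omega$, $x_k,w_k\in Y\cap U$ and $\sigma\in(0,1]$. Suppose that \eqref{eq:dual} holds up to vectors orthogonal to $Y-Y$. Suppose also that \eqref{eq:T} and, if $\sigma<1$, \eqref{eq:R} hold for all pairs $(x,y)=(x_{k-1},x_k)$ and all $z\in Y$. Assume that
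\begin{equation}\label{eq:theta}
\theta\coloneqq\sigma(1-c\alpha)-\alpha-(1-\sigma)K\alpha^2>0,
\end{equation}
and define
\[
V_k(x)\coloneqq(1-\alpha)D(x,x_k)-\alpha J_k(x)+\sigma\alpha P(x_k,x_{k-1})+(1-\sigma)K\alpha^2d_k .
\]
\begin{enumerate}
\item For all $x\in Y$ and $k\ge0$, we have $V_k(x)\ge\theta D(x,x_k)$ and
\begin{equation}\label{eq:energy}
D(x,w_k)-D(x,x_{k+1})-\sigma D(x_{k+1},w_k)\le V_k(x)-V_{k+1}(x)-\theta d_{k+1}.
\end{equation}
\item Suppose that the left side of \eqref{eq:energy} is nonnegative for all $k$ and all $x$ in a nonempty set $Z\subseteq Y\cap U$. Then $(x_k)$ stays in a compact subset of $U$, $x_k-x_{k-1}\to0$ and $v_k\to0$. If a cluster point of $(x_k)$ lies in $Z$, then $(x_k)$ converges to it.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $E_k\coloneqq(1-\alpha)D(x,x_k)-\alpha J_k(x)$. By \eqref{eq:3pt}, $J_{k+1}(x)=D(x,x_k)-D(x,x_{k+1})-d_{k+1}$. Using \eqref{eq:3pt} again, together with \eqref{eq:dual}, we obtain
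\begin{align*}
D(x,w_k)-D(x,x_{k+1})-D(x_{k+1},w_k)&=\inner{v_{k+1}-\alpha v_k}{x-x_{k+1}}\\
&=J_{k+1}(x)-\alpha J_k(x)+\alpha J_k(x_{k+1})\\
&=E_k-E_{k+1}-(1-\alpha)d_{k+1}+\alpha J_k(x_{k+1}).
\end{align*}
In the same way, $D(x_{k+1},w_k)=d_{k+1}+D(x_k,w_k)-\alpha J_k(x_{k+1})$. Hence the left side of \eqref{eq:energy} equals
\begin{equation}\label{eq:mid}
E_k-E_{k+1}-(\sigma-\alpha)d_{k+1}+\sigma\alpha J_k(x_{k+1})+(1-\sigma)D(x_k,w_k).
\end{equation}
If $\sigma<1$, apply \eqref{eq:R} with $\beta=\alpha$ and $z=w_k$. Since $\alpha J_k(w_k)=D(w_k,x_k)+D(x_k,w_k)$, it gives $D(x_k,w_k)\le K\alpha^2d_k$. Inserting this bound and \eqref{eq:T} into \eqref{eq:mid} proves \eqref{eq:energy}.

Combining \eqref{eq:T} and \eqref{eq:R} with weights $\sigma\alpha$ and $1-\sigma$, we also get
\[
\alpha J_k(x)\le\sigma\alpha\big[P(x_k,x_{k-1})+cD(x,x_k)\big]+(1-\sigma)\big[K\alpha^2d_k+D(x,x_k)\big].
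\]
Thus $V_k(x)\ge(\sigma(1-c\alpha)-\alpha)D(x,x_k)\ge\theta D(x,x_k)$.

(b) For $x\in Z$, the sequence $V_k(x)$ is nonincreasing, $D(x,x_k)$ is bounded, and $\sum_kd_k<\infty$. Hence $(x_k)$ stays in a compact subset of $U$. On that set, $d_k\to0$ implies $x_k-x_{k-1}\to0$ by strict convexity, and so $v_k\to0$. If $\bar x\in Z$ is a cluster point, then $V_k(\bar x)\to0$ along a subsequence, because $P\le cD$. By monotonicity, $V_k(\bar x)\to0$, and therefore $x_k\to\bar x$.
\end{proof}

\begin{remark}
In the Euclidean case we have $c=2$ and $K=1$. Then \eqref{eq:theta} becomes $\sigma(1-\alpha)^2>\alpha(1+\alpha)$, the familiar condition for relaxed inertial methods \cite{AC}.
\end{remark}

\subsection{The exact threshold of Algorithm~\ref{alg:pp}}\label{sec:thr}

The next lemma turns periodic sequences into nonconvergent runs. All sums in it are over one period.

\begin{lemma}\label{lem:cycle}
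Let $(x_k)_{k\in\mathbb Z}\subset U$ be nonconstant with period $p$. Let $w_k\in U$ be given by an extrapolation rule, and put $g_k\coloneqq\nabla\omega(w_{k-1})-\nabla\omega(x_k)$. If
\[
\Gamma\coloneqq\sum\inner{g_k}{x_k-x^*}>0\quad\text{for some }x^*\in U,
\]
then the rule is not safe. For the dual rule, $\sum g_k=0$ and
\begin{equation}\label{eq:Gamma}
\Gamma=\alpha\sum J_k(x_{k+1})-(1-\alpha)\sum d_k=\alpha\sum D(x_{k+1},x_{k-1})-(1+\alpha)\sum d_k .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathbf x_k\coloneqq(x_{k+1},\dots,x_{k+p})$, $\mathbf g_k\coloneqq(g_{k+1},\dots,g_{k+p})$ and $\mathbf x^*\coloneqq(x^*,\dots,x^*)$. Then $\inner{\mathbf g_k}{\mathbf x_k-\mathbf x^*}=\Gamma>0$ for every $k$. Hence the $p$ half-spaces $\{\mathbf x\mid\inner{\mathbf g_k}{\mathbf x-\mathbf x_k}\le0\}$ contain $\mathbf x^*$, and $\mathbf g_k$ is a normal vector to the $k$th one at $\mathbf x_k$. So $(\mathbf x_k)$ is a nonconvergent run of Algorithm~\ref{alg:pp} for their normal cones.

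For the dual rule, $g_k=\alpha v_{k-1}-v_k$ and $\sum v_k=0$. By periodicity,
\[
\sum\inner{v_k}{x_k}=\sum\inner{\nabla\omega(x_{k-1})}{x_{k-1}-x_k}=\sum d_k .
\]
This gives the first equality in \eqref{eq:Gamma}. The second follows from \eqref{eq:3pt}.
\end{proof}

\begin{theorem}\label{thm:exact}
Let $\alpha\in(0,1)$ and $\alpha_\omega\coloneqq1/(1+c_\omega)$, with $\alpha_\omega=0$ if $c_\omega=\infty$.
\begin{description}
\item[(a) Threshold:] The dual rule is safe if $\alpha<\alpha_\omega$, and it is not safe if $\alpha>\alpha_\omega$.
\item[(b) Uniqueness:] Let $U=\R^n$ and let $\Phi$ be a homeomorphism of $\R^n$. If the rule
\[
\Phi(w_k)=\Phi(x_k)+\alpha\big(\Phi(x_k)-\Phi(x_{k-1})\big)
\]
is safe, then $\nabla\omega\circ\Phi^{-1}$ is affine, so the rule coincides with the dual rule. In particular, the primal rule is safe only if $\omega$ is quadratic.
\end{description}
\end{theorem}

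\begin{proof}
\textbf{(a)} Let $\alpha<\alpha_\omega$. Since $c_{\omega^{(p)}}=c_\omega$, it suffices to treat $p=1$. By Lemma~\ref{lem:geom}(a), Lemma~\ref{lem:energy} applies with $Y=U$, $\sigma=1$ and $c=c_\omega$. Let $Z$ be the set of common zeros in $U$. For $x\in Z$, the left side of \eqref{eq:energy} is $\inner{\nabla\omega(w_k)-\nabla\omega(x_{k+1})}{x_{k+1}-x}$, which is nonnegative by monotonicity. By Lemma~\ref{lem:energy}(b), the vectors $(\alpha v_k-v_{k+1})/\lambda_k\in A_{k\bmod q}(x_{k+1})$ tend to zero, and so does $x_{k+1}-x_k$. Maximal monotone operators have closed graphs, so every cluster point lies in $Z$. Hence $(x_k)$ converges to a point of $Z$.

Now let $\alpha>\alpha_\omega$, that is, $(1-\alpha)/\alpha<c_\omega$. Choose $x_0,\dots,x_m\in U$ with
\[
\alpha\sum_{k=1}^{m-1}J_k(x_{k+1})>(1-\alpha)\sum_{k=1}^md_k .
\]
Close this sequence into a cycle: repeat $x_m$ once, return to $x_0$ in $\ell$ equal steps along a segment, and repeat $x_0$ once. The new terms $J_k(x_{k+1})$ vanish next to the repetitions and are nonnegative along the segment. The new terms $d_k$ have sum at most $\ell^{-1}\inner{\nabla\omega(x_0)-\nabla\omega(x_m)}{x_0-x_m}$. For large $\ell$ we get $\Gamma>0$ in \eqref{eq:Gamma}, and Lemma~\ref{lem:cycle} applies.

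\textbf{(b)} If a nonconstant periodic sequence had $g\coloneqq\sum g_k\ne0$, then $x^*=-tg$ with large $t$ would give $\Gamma>0$. So safety forces $\sum g_k=0$. Apply this to the sequence that alternates between $\Phi^{-1}(y+h)$ and $\Phi^{-1}(y-h)$. With $\Psi\coloneqq\nabla\omega\circ\Phi^{-1}$ and $r\coloneqq1+2\alpha$, we obtain
\[
\Psi(y+rh)+\Psi(y-rh)=\Psi(y+h)+\Psi(y-h)\qquad\text{for all }y,h\in\R^n .
\]
Every mollification of $\Psi$ satisfies the same identity. Differentiating twice in $h$ at $0$ and using $r^2\ne1$, we see that every mollification is affine. Hence $\Psi$ is affine.
\end{proof}

\begin{theorem}\label{thm:size}
The threshold $\alpha_\omega$ has the following properties.
\begin{enumerate}
\item $\alpha_\omega\le1/3$, with equality if and only if $\omega$ is a quadratic function on $\R^n$.
\item $s_\omega/11\le\alpha_\omega\le12\sqrt{s_\omega}$. Moreover, if $12\sqrt{s_\omega}<\alpha<1$, then Algorithm~\ref{alg:pp} with the dual rule and the kernel $\omega^{(3)}$ has an orbit of period three for a single affine monotone operator that has a zero in $U^3$.
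\item The infimum of $\alpha_\omega$ over all $\kappa$-conditioned kernels is $1/(2+\sqrt\kappa)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We may assume $c_\omega<\infty$. Running through a periodic sequence many times and using \eqref{eq:3pt} gives
\[
\sum D(x_{k+1},x_{k-1})\le(2+c_\omega)\sum D(x_{k+1},x_k).
\]
Averaging over translations shows that this also holds for every mollification $f$ of $\omega$, on the correspondingly smaller open convex set. Let $\xi$ be a smooth nonconstant $1$-periodic curve in a segment of that set, and define
\[
S(\tau)\coloneqq\int_0^1D_f(\xi(t+\tau),\xi(t))\,dt=\int_0^1\inner{\nabla f(\xi(t))}{\xi(t)-\xi(t+\tau)}\,dt .
\]
Taking $x_k=\xi(t+k/p)$ and integrating in $t$ gives $S(2/p)\le(2+c_\omega)S(1/p)$. Taylor expansion and integration by parts give
\[
S(\tau)=\frac{\tau^2}2I_2-\frac{\tau^3}{12}I_3+\OO(\tau^4),\qquad I_j\coloneqq\int_0^1\nabla^jf(\xi)[\dot\xi,\dots,\dot\xi]\,dt .
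\]
Since $f$ is strictly convex, $I_2>0$. Letting $p\to\infty$ proves $c_\omega\ge2$.

If $c_\omega=2$, the same inequality forces $I_3\ge0$ for every such curve. Suppose $\nabla^3f(x)\ne0$. Then $\nabla^3f[h,h,h]<0$ near $x$ for some $h$. Let $\xi$ traverse a short segment in the direction $h$, and then retrace it at half the speed. This curve has $I_3<0$, a contradiction. So every mollification is quadratic, $\omega$ is quadratic on $U$, and essential smoothness gives $U=\R^n$. Conversely, a quadratic kernel satisfies $J(x,y,z)\le D(y,x)+D(z,y)$, so $c_\omega\le2$.

(b) The lower bound follows from Lemma~\ref{lem:geom}(b) and $s_\omega\le1$. Let $12\sqrt{s_\omega}<\alpha<1$. Choose $\epsilon\in(\sqrt{s_\omega},\alpha/12)$ and $x\ne z$ in $U$ with $D(x,z)\le\epsilon^2D(z,x)$. Put $\Sigma\coloneqq D(x,z)+D(z,x)$ and
\[
\psi(t)\coloneqq\inner{\nabla\omega(z)-\nabla\omega(x+t(z-x))}{z-x}.
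\]
On $[0,1]$, $\psi$ decreases from $\Sigma$ to $0$, and $\int_0^1\psi=D(x,z)\le\epsilon^2\Sigma$. Hence $\psi(\epsilon)\le\epsilon\Sigma$. For $y\coloneqq x+\epsilon(z-x)$ we get
\[
D(y,x)=\int_0^\epsilon(\psi(0)-\psi(t))\,dt\le\epsilon\Sigma,\qquad
D(z,y)=\int_\epsilon^1(\psi(\epsilon)-\psi(t))\,dt\le\epsilon\Sigma .
\]
By \eqref{eq:Gamma}, the cycle $x,y,z$ has $\Gamma\ge\alpha D(z,x)-6\epsilon\Sigma\ge(\alpha/2-6\epsilon)\Sigma>0$. This proves the upper bound.

To obtain a single operator, use the notation of the proof of Lemma~\ref{lem:cycle} with $x^*=(x+y+z)/3$. The three vectors $\mathbf x_k-\mathbf x^*$ have equal length and sum zero, so they span a plane and form angles of $120^\circ$. Let $\Pi$ be the orthogonal projection onto this plane. The vectors $\mathbf g_k$ also sum to zero, so there is a matrix $B=B\Pi$ with $B(\mathbf x_k-\mathbf x^*)=\mathbf g_k$. The quadratic form of $B$ takes the value $\Gamma>0$ at all three vectors. On the plane, it is therefore a positive multiple of $\norm\cdot^2$.

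The matrix $A\coloneqq B-B^\top(I-\Pi)$ agrees with $B$ on the plane and satisfies $\inner{A\mathbf h}{\mathbf h}=\inner{B\Pi\mathbf h}{\Pi\mathbf h}\ge0$. Thus $(\mathbf x_k)$ is a run of Algorithm~\ref{alg:pp} for the monotone operator $A(\cdot-\mathbf x^*)$ with $\lambda_k=1$.

(c) Lemma~\ref{lem:geom}(a) and (c) give $\alpha_\omega\ge1/(2+\sqrt\kappa)$. Sharpness is shown in Remark~\ref{rem:sharp} below.
\end{proof}

\begin{remark}
If $s_\omega>0$, then $f(t)\coloneqq D(x+th,x)$ satisfies $tf'(t)\le(1+1/s_\omega)f(t)$. So $f'$ cannot blow up at a finite $t$, and $U=\R^n$ by \cite[Lemma~26.2]{Roc}. Hence $\alpha_\omega=0$ for every kernel whose domain has a boundary, including the entropy. The next subsection shows that the entropy recovers the value $1/3$ once the steps are short in the dual space.
\end{remark}

\subsection{Iteration complexity of Algorithm~\ref{alg:eg} with constant inertia}\label{sec:rates}

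\begin{assumption}\label{ass:eg}
The kernel is $\mu$-strongly convex on $X$ for a norm $\norm\cdot$. The operators $F$ and $H$ are monotone on $X$ and Lipschitz from $\norm\cdot$ to $\norm\cdot_*$, with constants $L_F$ and $L_H$. We have $\gamma\coloneqq\lambda(L_F+\eta_0L_H)/\mu\in(0,1)$, and one of the following holds.
\begin{enumerate}
\item The kernel is $\kappa$-conditioned. We then set $K\coloneqq\kappa$ and $c\coloneqq1+\sqrt\kappa$.
\item The setting is entropic, and $\osc(G_k(x))\le M$ for all $k$ and all $x\in X$. We then set $K\coloneqq e^{2\lambda M/(1-\alpha)}$ and $c\coloneqq1+K$.
\end{enumerate}
\end{assumption}

Let $R^2\coloneqq\max_{x\in X}D(x,x_0)$ and $C_H\coloneqq\max_{x\in X}\norm{H(x)}_*$, and let $D_X$ be the diameter of $X$. In the entropic setting with a uniform starting point, $R^2=\sum_\nu\ln n_\nu$.

\begin{theorem}\label{thm:eg}
Suppose that Assumption~\ref{ass:eg} holds and that \eqref{eq:theta} is satisfied with
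\[
\sigma\coloneqq\frac{1-\gamma^2}{1+5\gamma\sqrt K}.
\]
Then Algorithm~\ref{alg:eg} has the following properties for all $k\ge1$.
\begin{description}
\item[(a) Feasibility:]
$\displaystyle\Gap(\bar y_k,F,X)\le\frac{(1-\alpha)\eta_0R^2/\lambda+C_HD_X\sum_{j<k}\eta_j^2}{\sum_{j<k}\eta_j}$.
\item[(b) Optimality:]
$\displaystyle\Gap(\bar y_k,H,Q)\le\frac{(1-\alpha)R^2}{\lambda\sum_{j<k}\eta_j}$.
\item[(c) Iterates:] If $H=0$ and $Q\cap U\ne\emptyset$, then $(x_k)$ converges to a point of $Q$.
\end{description}
Condition \eqref{eq:theta} holds for all sufficiently small $\lambda$ if $\alpha<1/(2+\sqrt\kappa)$ in the $\kappa$-conditioned case, and if $\alpha<1/3$ in the entropic case. For each fixed $\lambda$ with $\gamma<1$, it holds for all sufficiently small $\alpha$.
\end{theorem}

\begin{proof}
In the $\kappa$-conditioned case, take $Y=\R^n$ and use Lemma~\ref{lem:geom}(c). In the entropic case, take $Y=X$ and replace $w_k$ by its blockwise normalization $w_k'$. This changes $\nabla\omega(w_k)$ by a vector orthogonal to $X-X$, so $y_k$ and $x_{k+1}$ are unchanged. We have $v_0=0$ and
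\[
\osc(v_{k+1})\le\alpha\osc(v_k)+\lambda M,\qquad\osc(\ln y_k-\ln w_k)\le\lambda M .
\]
So Lemma~\ref{lem:geom}(d) applies with $\delta=\lambda M/(1-\alpha)$. In both cases, \eqref{eq:T} and \eqref{eq:R} hold for the pairs $(x_{k-1},x_k)$ and $(w_k,y_k)$.

Put $e\coloneqq D(y_k,w_k)$, $e'\coloneqq D(x_{k+1},y_k)$ and $r\coloneqq\lambda\inner{G_k(y_k)-G_k(w_k')}{y_k-x_{k+1}}$. The optimality conditions for $w_k'$, $y_k$ and $x_{k+1}$ state that, for all $x\in X$,
\begin{equation}\label{eq:opt}
\begin{gathered}
0\le J(w_k,w_k',x),\qquad
\lambda\inner{G_k(w_k')}{y_k-x}\le J(w_k,y_k,x),\\
\lambda\inner{G_k(y_k)}{x_{k+1}-x}\le J(w_k,x_{k+1},x).
\end{gathered}
\end{equation}
The first one and \eqref{eq:3pt} give $\frac\mu2\norm{y_k-w_k'}^2\le D(y_k,w_k')\le e$. Hence
\[
r\le\gamma\mu\norm{y_k-w_k'}\,\norm{y_k-x_{k+1}}\le2\gamma\sqrt{ee'}\le\gamma^2e+e' .
\]
Adding the second condition at $x=x_{k+1}$ to the third at $x=y_k$ gives
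\[
\mu\norm{y_k-x_{k+1}}^2\le e'+D(y_k,x_{k+1})\le r .
\]
Therefore
\begin{equation}\label{eq:close}
\norm{y_k-x_{k+1}}\le\gamma\norm{y_k-w_k'},\qquad e'\le r\le2\gamma^2e .
\end{equation}
By \eqref{eq:3pt} and \eqref{eq:R} with $\beta=\gamma/\sqrt K$,
\[
D(x_{k+1},w_k)\le e+e'+K\beta e+e'/\beta\le(1+5\gamma\sqrt K)\,e .
\]
Consequently, $e+e'-r\ge(1-\gamma^2)e\ge\sigma D(x_{k+1},w_k)$. Now add the second condition in \eqref{eq:opt} at $x_{k+1}$ to the third at $x$, and use \eqref{eq:3pt} and Lemma~\ref{lem:energy}(a). For all $x\in X$, this gives
\begin{equation}\label{eq:step}
\begin{aligned}
\lambda\inner{G_k(y_k)}{y_k-x}&\le D(x,w_k)-D(x,x_{k+1})-(e+e'-r)\\
&\le D(x,w_k)-D(x,x_{k+1})-\sigma D(x_{k+1},w_k)\le V_k(x)-V_{k+1}(x).
\end{aligned}
\end{equation}
Moreover, $V_k(x)\ge0$ and $V_0(x)=(1-\alpha)D(x,x_0)$.

\textbf{(a)} For $x\in X$, monotonicity and \eqref{eq:step} give
\begin{equation}\label{eq:feas}
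\lambda\inner{F(x)}{y_j-x}\le V_j(x)-V_{j+1}(x)+\lambda\eta_jC_HD_X .
\end{equation}
Multiply by $\eta_j$ and sum. Since $(\eta_j)$ is nonincreasing, $\sum_{j<k}\eta_j(V_j(x)-V_{j+1}(x))\le\eta_0V_0(x)$, and the bound follows.

\textbf{(b)} For $x\in Q$ we have $\inner{F(y_j)}{y_j-x}\ge0$. Hence
\begin{equation}\label{eq:optim}
\lambda\eta_j\inner{H(x)}{y_j-x}\le V_j(x)-V_{j+1}(x),
\end{equation}
and summation proves the bound.

\textbf{(c)} By \eqref{eq:step}, Lemma~\ref{lem:energy}(b) applies with $Z=Q\cap U$. Along a subsequence with $x_k\to\bar x\in U$, the points $w_k$, $w_k'$ and $x_{k+1}$ also tend to $\bar x$. So does $y_k$, by \eqref{eq:close} and $\gamma<1$. Passing to the limit in \eqref{eq:opt} shows that $\bar x\in Z$.

Finally, as $\lambda\to0$, $\theta$ tends to $1-(2+\sqrt\kappa)\alpha$ in the first case and to $1-3\alpha$ in the second. As $\alpha\to0$, $\theta$ and $\sigma$ have the same positive limit.
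\end{proof}

\begin{corollary}
Suppose that the assumptions of Theorem~\ref{thm:eg} hold.
\begin{enumerate}
\item If $\eta_k\equiv\eta$, then
\[
\Gap(\bar y_k,F,X)\le\frac{(1-\alpha)R^2}{\lambda k}+\eta C_HD_X,\qquad
\Gap(\bar y_k,H,Q)\le\frac{(1-\alpha)R^2}{\lambda\eta k}.
\]
With $\eta$ of order $\varepsilon$, both gaps are at most $\varepsilon$ after $\OO(\varepsilon^{-2})$ iterations.
\item If $\eta_k=\eta_0(k+1)^{-b}$ with $0<b<1/2$, the two gaps at $\bar y_k$ are at most $\OO(k^{-b})$ and $\OO(k^{b-1})$, respectively. For a $\kappa$-conditioned kernel, the ordinary mean satisfies these bounds for every $b\in(0,1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Only the last assertion is not immediate. In that case, $V_j(x)\le\bar V$ for some constant $\bar V$, all $j$ and all $x\in X$, since $X$ is a compact subset of $U$. Sum \eqref{eq:feas}, and sum \eqref{eq:optim} divided by $\eta_j$, using $\sum_{j<k}(V_j(x)-V_{j+1}(x))/\eta_j\le\bar V/\eta_{k-1}$.
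\end{proof}

\section{Counterexamples}\label{sec:ex}

In this section $H=0$ and $\eta_k$ is constant, so $\bar y_k$ is the ordinary mean. All runs start with $x_{-1}=x_0$. Moving the operator to the upper level, with $F=0$, gives the same failures for the optimality gap.

\subsection{Sharpness of the thresholds}

\begin{theorem}\label{thm:sharp}
Let $\alpha\in(0,1)$, $\lambda>0$ and $\varepsilon>0$. Consider Algorithm~\ref{alg:eg} in one of the following cases:
\begin{enumerate}
\item the dual rule, $\kappa$-conditioned kernels on $\R^3$, and $\alpha>1/(2+\sqrt\kappa)$;
\item the dual rule, the entropic setting with two simplices and the norm $(\norm{x^1}_1^2+\norm{x^2}_1^2)^{1/2}$, and $\alpha>1/3$;
\item the primal rule in place of the dual rule, and $\kappa$-conditioned kernels on $\R^3$ with $\kappa>1$.
\end{enumerate}
In each case there is an instance with $\mu=1$ and a monotone operator $F$ on $X$ such that $L_F\le\varepsilon$, $\max_X\norm F_*\le\varepsilon$, and
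\[
\lim_{k\to\infty}\Gap(\bar y_k,F,X)>0 .
\]
\end{theorem}

\begin{proof}
We build an orbit that turns around a regular polygon in $\mathbb C\cong\R^2$. One further coordinate starts this orbit from rest and makes the center of the polygon a nonsolution. Let $\vartheta\coloneqq2\pi/p$, $\zeta\coloneqq e^{i\vartheta}$ and $\varrho\coloneqq\sqrt\kappa$. The $\OO$-notation in $\vartheta$ refers to $p\to\infty$.

\medskip
\emph{Step 1: the planar geometry.} In each case we construct a $1$-Lipschitz mirror map $m\colon\mathbb C\to\mathbb C$ with $m(\zeta z)=\zeta m(z)$, and dual points $z_k=\zeta^kz_0$ with $z_0=\OO(1)$. Put $u_k\coloneqq m(z_k)$. The number $u_0$ will be real and tend to a positive limit. Extrapolation from $(u_{k-1},u_k)$ will have the dual coordinate $\hat z_k=\zeta^k\hat z_0$, and $g\coloneqq\hat z_0-z_1$ will satisfy
\begin{equation}\label{eq:g}
g=\OO(\vartheta),\qquad\liminf_{p\to\infty}\vartheta^{-2}\re(g/\zeta)>0 .
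\end{equation}

For the dual rule, $g/\zeta=-z_0(1-\bar\zeta)(1-\alpha\bar\zeta)$. If $z_0=r_0(1+i\phi_0\vartheta+\OO(\vartheta^2))$ with fixed $r_0>0$ and real $\phi_0$, expansion gives
\begin{equation}\label{eq:phase}
\re(g/\zeta)=r_0(1-\alpha)\Big(\phi_0-\frac12+\frac\alpha{1-\alpha}\Big)\vartheta^2+\OO(\vartheta^3).
\end{equation}

\emph{Case} (a). Here $\alpha/(1-\alpha)>1/(1+\varrho)$. For a smooth $1$-periodic function $\chi$, define
\[
\omega_0(re^{i\phi})\coloneqq r^2\big(\varrho/2+\vartheta^2\chi(\phi/\vartheta)\big).
\]
This function is $C^1$. Away from the origin, its Hessian in the polar frame is $\operatorname{diag}(\varrho,\varrho+\chi'')+\OO(\vartheta)$. Also, $\nabla\omega_0(1)=\varrho+i\vartheta\chi'(0)+\OO(\vartheta^2)$.

If $\kappa=1$, take $\chi=0$. Otherwise, consider the $1$-periodic triangular wave with mean zero and slopes $\varrho^2-\varrho$ and $1-\varrho$. Its maximum is $\varrho(\frac12-\frac1{1+\varrho})$. Place the maximum at $0$, mollify the wave, multiply it by a number slightly below $1$, and let $\chi'$ be the result. Then $1<\varrho+\chi''<\kappa$, so the Hessian of $\omega_0$ has its eigenvalues in $[1,\kappa]$ for large $p$. Moreover, $\phi_0=\chi'(0)/\varrho$ can be made as close to $\frac12-\frac1{1+\varrho}$ as we wish. With $m=\nabla\omega_0^*$ and $u_0=1$, \eqref{eq:g} follows from \eqref{eq:phase}.

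\emph{Case} (b). Let $m$ be the gradient of $z\mapsto\ln\sum_{j=1}^p\exp\inner z{\zeta^j}$. Its derivative is the covariance matrix of a random unit vector, so $m$ is $1$-Lipschitz. Take $z_0=1$. By symmetry, $u_0$ is real, and it tends to $\int_0^{2\pi}e^{\cos t}\cos t\,dt/\int_0^{2\pi}e^{\cos t}dt>0$. Since $\alpha>1/3$, \eqref{eq:g} follows from \eqref{eq:phase} with $\phi_0=0$.

\emph{Case} (c). Let $w\coloneqq1+\alpha(1-\bar\zeta)$. Choose a smooth $\psi$, supported in the disk of radius $\frac14\min\{\alpha,1-\alpha\}$ around $0$, with $\norm{\nabla^2\psi}\le\varrho-1$ and $\nabla\psi(0)=\epsilon_0$ real and positive. Define
\[
\omega_0(u)\coloneqq\frac\varrho2|u|^2+\vartheta^2\sum_{j=1}^p\psi\Big(\frac{\bar\zeta^ju-w}\vartheta\Big).
\]
For large $p$, the supports of the summands are disjoint and avoid the points $\zeta^k$. So the Hessian has its eigenvalues in $[1,2\varrho-1]\subset[1,\kappa]$. With $m=\nabla\omega_0^*$ and $u_0=1$, we get $z_0=\varrho$ and $\hat z_0=\varrho w+\epsilon_0\vartheta$. Hence $g=\vartheta(\epsilon_0-i\varrho(1-\alpha))+\OO(\vartheta^2)$, which gives \eqref{eq:g}.

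\medskip
\emph{Step 2: a linear operator that sustains the rotation.} Let $w\coloneqq m(\hat z_0)=u_1+\OO(\vartheta)$. On the disk $|y-u_1|\le\vartheta$, the continuous map
\[
y\mapsto m(\hat z_0-gw/y)=m\big(z_1+g(1-w/y)\big)
\]
takes values $u_1+\OO(\vartheta^2)$. By Brouwer's theorem, it has a fixed point $y=u_1+\OO(\vartheta^2)$. Put $a\coloneqq g/(\lambda y)$. Then $\lambda a=g/(\zeta u_0)+\OO(\vartheta^3)$, so $a=\OO(\vartheta)$ and $\re a>0$ for large $p$. By construction,
\begin{equation}\label{eq:rot}
\zeta^ky=m(\hat z_k-\lambda a\zeta^kw),\qquad z_{k+1}=\hat z_k-\lambda a\zeta^ky .
\end{equation}
These are the two extragradient steps for the operator $u\mapsto au$.

\medskip
\emph{Step 3: the additional coordinate.} In cases (a) and (c), let $X\coloneqq\{|u|\le2\}\times[-1,1]$, $\omega(u,t)\coloneqq\omega_0(u)+t^2/2$, and $m_1(\tau)\coloneqq\tau$. In case (b), let $X\coloneqq\Delta_p\times\Delta_2$, $m_1\coloneqq\tanh$, and
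\[
(u,t)=Bx\coloneqq\Big(\sum_jx^1_j\zeta^j,\ x^2_1-x^2_2\Big).
\]
The map $B$ has norm at most $1$. Any operator of the form $B^\top\widetilde F(B\,\cdot)$ keeps the algorithm in the family $x^1_j\propto\exp\inner z{\zeta^j}$, $x^2\propto(e^\tau,e^{-\tau})$. On this family, $Bx=(m(z),m_1(\tau))$, and $(z,\tau)$ serves as the dual coordinate. So it suffices in all cases to construct an operator $\widetilde F$ on $\{|u|\le2\}\times[-1,1]$.

For a small $c_0>0$, let $h(t)\coloneqq-c_0\max\{\frac12-t,0\}$. Starting from $\tau_{-1}=\tau_0=0$, consider the recursion
\[
\hat\tau_k=\tau_k+\alpha(\tau_k-\tau_{k-1}),\qquad
\tau_k'=\hat\tau_k-\lambda h(m_1(\hat\tau_k)),\qquad
\tau_{k+1}=\hat\tau_k-\lambda h(m_1(\tau_k')).
\]
The increments of $\tau_k$ lie in $[0,\lambda c_0/(2-2\alpha)]$, and they decay geometrically once $m_1(\tau_k)\ge\frac12$. For small $c_0$, all the corresponding values of $t$ therefore lie in $[0,\frac34]$. The nondecreasing sequence $m_1(\tau_k)$ converges to a zero $t_\infty\ge\frac12$ of $h$.

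Put $t^\circ\coloneqq m_1(\tau_0')$ and $t^\bullet\coloneqq m_1(\hat\tau_1)$. We have $\tau_0'=\lambda c_0/2$ and $\hat\tau_1=(1+\alpha)\lambda c_0(\frac12-t^\circ)$. Hence $0<t^\circ<t^\bullet<\frac12$ for small $c_0$. Thus the two evaluations in iteration $0$ occur at $t=0$ and $t=t^\circ$, and all later ones occur at $t\ge t^\bullet$. Fix such a $c_0\le\varepsilon/4$. None of this depends on $p$.

\medskip
\emph{Step 4: the operator.} Choose a smooth $\ell\colon[-1,1]\to\mathbb C$ that vanishes for $t\ge t^\bullet$, is constant near $0$ and near $t^\circ$, and satisfies
\[
\ell(0)=(z_0-z_1)/\lambda-au_0,\qquad\ell(t^\circ)=(z_0-z_1)/\lambda-au_1 .
\]
Using two fixed bump functions, we get $\ell,\ell',\ell''=\OO(\vartheta)$. Let $\psi_1$ be smooth, supported in $\{|u|<u_0/2\}$, with $\psi_1(0)=1$. Define
\[
\widetilde F(u,t)\coloneqq\big(au+\ell(t)-\epsilon_1t\nabla\psi_1(u),\ \ h(t)-\inner{\ell'(t)}u+\epsilon_1\psi_1(u)\big).
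\]
For $t\ne\frac12$, the symmetric part of its Jacobian is block diagonal, with blocks
\[
(\re a)I-\epsilon_1t\nabla^2\psi_1(u)\qquad\text{and}\qquad h'(t)-\inner{\ell''(t)}u .
\]
We have $h'=c_0$ on the support of $\ell''$. Take $p$ large and then $\epsilon_1>0$ small. Then $\widetilde F$ is monotone, and its norm and Lipschitz constant are at most $\varepsilon$.

Start from the dual point $(z_0,0)$. At all the points listed in Steps 2 and 3, $\psi_1$, $\nabla\psi_1$ and $\ell'$ vanish, and no inequality constraint is active. So the last coordinate follows Step~3. By the choice of $\ell$, both $y_0$ and $x_1$ have planar dual coordinate $z_1$. From then on, the planar coordinates follow \eqref{eq:rot}.

Hence $\bar y_k$ converges to a point with $(u,t)=(0,t_\infty)$. There, the last component of $\widetilde F$ is $\epsilon_1>0$, and $t$ can be decreased within $X$. The limit is therefore not in $Q$, and its gap is positive.
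\end{proof}

\begin{remark}\label{rem:sharp}
In case (a), \eqref{eq:g} shows that $u\mapsto(g/\zeta)u$ is monotone. The sequence $(\zeta^k)$ is a run of Algorithm~\ref{alg:pp} for this single linear operator, with the kernel $\omega_0$ and $\lambda_k=1$. This completes the proof of Theorem~\ref{thm:size}(c).

Letting $\kappa\to\infty$ shows that no constant $\alpha\in(0,1)$ works for all strongly convex kernels. So a condition such as \eqref{eq:summ} cannot simply be dropped in the generality of \cite{CHF}.
\end{remark}

\subsection{Primal inertia in a matrix game}

Consider rock--paper--scissors in the entropic setting:
\[
X=\Delta_3,\qquad F(x)=Ax,\qquad A=\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix}.
\]
The only solution is the barycenter. By Theorem~\ref{thm:eg}(c), the dual rule converges to it from every starting point in $X\cap U$ if $\alpha<1/3$ and $\lambda$ is small. We show that the primal rule does not, by an average Lyapunov function argument in the spirit of \cite{HS}.

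\begin{theorem}\label{thm:rps}
For every $\alpha\in(0,1)$ and every sufficiently small $\lambda>0$, there is $\epsilon>0$ with the following property. If $0<x_{0,1}x_{0,2}x_{0,3}\le\epsilon$, then Algorithm~\ref{alg:eg} with the primal rule is well defined, the product $x_{k,1}x_{k,2}x_{k,3}$ tends to zero geometrically, and $\Gap(\bar y_k,F,X)$ does not tend to zero.
\end{theorem}

\begin{proof}
Let $\psi(v)\coloneqq\ln(1+\alpha-\alpha e^{-v})$. Near $0$, this function is increasing and strictly concave, with $\psi(0)=0$ and $\psi'(0)=\alpha$. Choose $\delta>0$ such that $0<\psi'\le\rho\coloneqq(1+\alpha)/2$ on $[-\delta,\delta]$, and let $\lambda\le(1-\rho)\delta/2$.

In the variables $x=x_k$ and $v=\ln x_k-\ln x_{k-1}$, one iteration reads
\begin{gather*}
w_i=x_ie^{\psi(v_i)},\qquad y_i\propto w_ie^{-\lambda(Aw)_i},\\
v_i^+=\psi(v_i)-\lambda(Ay)_i-\ln\sum_jw_je^{-\lambda(Ay)_j},\qquad x_i^+=x_ie^{v_i^+}.
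\end{gather*}
Since $|v_i^+|\le\rho\delta+2\lambda\le\delta$, these formulas define a continuous self-map of the compact set
\[
\mathcal Z\coloneqq\Big\{(x,v)\in\Delta_3\times[-\delta,\delta]^3\ \Big|\ \sum_ix_ie^{-v_i}=1\Big\}.
\]
Let $\Pi(x)\coloneqq x_1x_2x_3$. One iteration multiplies $\Pi$ by $\exp\sum_iv_i^+$.

First consider an orbit with $\Pi=0$. The support of $x_k$ is constant. If it is $\{1,2\}$, then $(Ay)_1-(Ay)_2=1$. So $r\coloneqq v_2-v_1$ satisfies $r^+=\rho'r+\lambda$ for some $\rho'\in[0,\rho]$. Hence $\liminf_kr_k\ge\lambda$, and $x_k$ tends to the second vertex. By cyclic symmetry, every orbit with $\Pi=0$ tends to some vertex $j$.

Along such an orbit, $v_i^+=\psi(v_i)-\lambda A_{ij}+o(1)$. Since $\psi$ is a contraction, $v_{k,i}\to\nu(-\lambda A_{ij})$, where $\nu$ is the inverse of $v\mapsto v-\psi(v)$. This inverse is strictly concave and $\nu(0)=0$. Therefore
\[
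\sum_iv_{k,i}\longrightarrow\nu(\lambda)+\nu(-\lambda)<0 .
\]

It follows that each state with $\Pi=0$ has a time $T$ with $\sum_{k=1}^T\sum_iv_{k,i}<-1$. By continuity, the same $T$ works on a neighborhood of that state. By compactness, there are $\epsilon>0$ and $\bar T$ such that every state with $\Pi\le\epsilon$ has such a time $T\le\bar T$. During that time, $\Pi$ is multiplied by a factor below $1/e$. Repeating the argument gives $\Pi(x_k)=\OO(e^{-k/\bar T})$.

Thus there is $c_1>0$ such that, for each large $k$, some coordinate satisfies $x_{k,i}\le e^{-c_1k}$. The logarithmic increments are bounded. So there is $c_2>0$ with $y_{j,i}\le e^{-c_1k/2}$ for all $k\le j\le(1+c_2)k$. If $\bar y_k$ tended to the barycenter, the means of $y_j$ over these windows would do so as well, which is impossible. Hence the gap does not tend to zero.
\end{proof}

\section{Conclusions}\label{sec:end}

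We determined what becomes of the Alvarez--Attouch constant in Bregman geometry. For the cyclic proximal method, the threshold of dual inertia is $1/(1+c_\omega)$, and for kernels with full domain no other coordinate system admits safe linear extrapolation. For the regularized extragradient method, the bilevel gap bounds hold with constant inertia below the sharp thresholds $1/(2+\sqrt\kappa)$ and $1/3$. At a fixed admissible stepsize, inertia reduces the $R^2$ terms by the factor $1-\alpha$, but it does not change the exponents in our bounds.

Two questions remain open. We have not decided what happens exactly at the thresholds. Also, the lower half of the exact formula in Theorem~\ref{thm:exact}(a), safety below $\alpha_\omega$, applies to a single operator, but the failure above $\alpha_\omega$ uses several operators with a common zero. For a single operator, we have shown that the criterion $s_\omega>0$ and the worst-case constant $1/(2+\sqrt\kappa)$ are unchanged. The threshold of an individual kernel may then be larger than $1/(1+c_\omega)$.

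\end{document}
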